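# Closed-Loop Segment-Sliding Reconstruction and the Exact Cost of Noise Folding in Sub-Nyquist Pulsed Radar

Claude

*Autonomous unpublished manuscript*

***Abstract*—A receiver that samples wideband radar echoes at $1/R$ of the Nyquist rate needs $R$ times more echo energy than a matched filter. This paper determines how much of that loss remains when real-time reconstruction is allowed to steer the sampler. Let each range cell be occupied with probability $p$, let the pulse last $L$ Nyquist samples, and let the front end have $J$ analog states. For the chirp, with $J$ growing however slowly, we find the limiting minimum reconstruction error as a function of the signal-to-noise ratio. To first order, the error vanishes exactly when the echo energy exceeds $\max\{\ln(1/p),\,R\ln\min(1/p,L/J)\}$. The converse covers every adaptive, time-varying linear front end and every white pulse without spectral lines. The last hypothesis is essential. After a vanishing fraction of the chirp is modified, even a single-channel demodulator reaches the Nyquist threshold when echoes rarely overlap. For the best white pulse, the loss disappears if $pL/J\to0$ and equals the full factor $R$ if $pL/J\to\infty$. The optimal receivers work segment by segment with $O(L)$ storage.**

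## I. INTRODUCTION

Analog-to-information converters, such as the random demodulator (RD) [2] and its multichannel version [3], acquire sparse radar echoes far below the Nyquist rate. They have two costs. The first is the size of the reconstruction problem. Zhang, Xi, Chen, Zhang and Liu [1] addressed it by observing that the measurement matrix is banded, so that the full range can be reconstructed in real time from sliding segments.

The second cost is sensitivity. Noise from the whole band is aliased into the low-rate samples, and down-sampling by $R$ loses $10\log_{10}R$ dB. This effect is called noise folding [4], [5]. The benchmark in [1] is full-range reconstruction from the same compressive samples, which has already suffered this loss.

Real-time reconstruction suggests a way to attack the second cost as well. An echo lasts for many low-rate samples. A receiver that processes its leading part in time can change the chipping sequence while the rest is still arriving. This paper asks how close such a closed-loop receiver can come to the Nyquist-rate matched filter.

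Two established remedies avoid the question. One transmits only in the sub-bands that will be sampled [6], which gives up the flat spectrum. The other is stretch processing [7], which is lossless only in a range window chosen in advance.

The closest theory is that of adaptive sensing. Distilled sensing [8] and adaptive compressed sensing [9] gain a logarithmic factor by concentrating on promising coordinates, and [10] shows that little more is possible. In those models the signal is static, it can be measured repeatedly with fresh noise, and a measurement may involve any of its coordinates. A radar echo passes once, together with its noise, and the circuit can hold only a few linear functionals of it. We are not aware of earlier sharp limits under these constraints.

Our contributions are as follows.

(a) We prove a converse for all closed-loop linear front ends with $J$ analog states (Theorem 1). For a white pulse without spectral lines, feedback cannot raise the average captured energy until a cell's likelihood ratio reaches about $L/J$.

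(b) We show that the ordinary chirp meets this bound, which gives the entire limiting error curve (Theorem 2).

(c) We show that a pilot with a vanishing share of the energy removes the loss whenever the channels far outnumber the overlapping echoes (Theorem 3). In the opposite regime, no white pulse avoids any of it.

The receivers combine three known ideas: stretch processing, alert-and-confirm radar detection, and the weak first-stage screening of [8]. The converse starts from the truncated second-moment method [11]. Its new step controls that moment when the measurements depend on the data. A related limit for digital memory, proved differently, appears in [12].

Section II states the problem, and Section III describes the structure of chirp echoes. Section IV gives the scheme and Section V the main results. Section VI counts storage and computation, and Section VII concludes. The theorems are proved in the Appendix.

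*Notations*: We write $\langle\mathbf a,\mathbf b\rangle=\mathbf a^H\mathbf b$ and $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$. The spectrum of a sequence is $\hat a(\omega)=\sum_i a_i\chi(-\omega i)$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## II. BACKGROUND MATERIALS AND PROBLEM STATEMENT

### A. Signal Model

We work in complex baseband on the Nyquist grid. The pulse $\mathbf s$ is supported on $0\le i<L$, where $|s_i|=L^{-1/2}$. Its shift by $n$ is $\boldsymbol\psi_n$. The received signal is

$$\mathbf r=\sum_{n=0}^{N-1}\sigma_n\boldsymbol\psi_n+\mathbf w,\qquad \sigma_n=\sqrt E\,b_n\chi(\phi_n),\tag{1}$$

observed for $0\le i<N+2L$. The $b_n$ are Bernoulli$(p)$, the $\phi_n$ are uniform on $[0,1)$, and the $w_i$ are $\mathcal{CN}(0,1)$. All are independent. Thus $E$ is the matched-filter signal-to-noise ratio of one target.

### B. Compressive Sampling with Feedback

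Fix an integer $R\ge2$. A *$J$-state front end* has a state $\boldsymbol\xi_i\in\mathbb C^J$, initially zero, that evolves as

$$\boldsymbol\xi_i=\mathbf F_i\boldsymbol\xi_{i-1}+\mathbf g_i r_i .\tag{2}$$

Each sample is a linear functional of the current state. Any $t$ consecutive instants contain at most $t/R+J$ samples.

In *closed loop*, the matrices $\mathbf F_i$, the vectors $\mathbf g_i$, the sampling instants and the functionals may depend arbitrarily on earlier samples and on private randomness. In *open loop* they depend on private randomness only. Digital processing is unrestricted.

Our constructions use only the *$J$-channel demodulator*. Each channel multiplies $\mathbf r$ by complex chips of modulus one or zero, integrates over a block of $RJ$ instants, and is sampled and reset. For $J=1$ this is the RD architecture of [1], with programmable complex chips.

### C. Problem Statement

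We study the minimum relative reconstruction error

$$\mathcal E=\inf\frac{\mathbb E\|\hat{\boldsymbol\sigma}-\boldsymbol\sigma\|^2}{\mathbb E\|\boldsymbol\sigma\|^2}.\tag{3}$$

The infimum is over front ends and estimators. We write $\mathcal E_{\rm cl}$ for closed loop and $\mathcal E_{\rm op}$ for open loop. Put

$$h=\ln(1/p),\qquad g=\ln(L/J).$$

All limits are taken along sequences with

$$p\to0,\quad \frac LJ\to\infty,\quad \frac NL\to\infty,\quad \ln L=O(h),\quad \frac Eh\to x\in(0,\infty),\quad\frac gh\to\gamma\in[0,\infty).\tag{4}$$

There is no upper limit on the range $N$.

Let $B=\sup_\omega|\hat s(\omega)|^2\ge1$. Parseval's identity gives, for every $\mathbf a$,

$$\sum_n|\langle\mathbf a,\boldsymbol\psi_n\rangle|^2\le\int_0^1|\hat a|^2|\hat s|^2\,d\omega\le B\|\mathbf a\|^2.\tag{5}$$

Let $\mathbf T_W$ be the $W\times W$ Toeplitz matrix with symbol $|\hat s|^2$. We use two conditions on the pulse.

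- It is *white* if $\|\mathbf T_{wJ}-\mathbf I\|_*=o(J)$ for every fixed integer $w$.
- It is *line-free* if $\ln B=o(h)$.

Whiteness says that the pulse fills the band evenly. It holds if $\int\big||\hat s|^2-1\big|\to0$, because $\|\mathbf T_W-\mathbf I\|_*\le W\int\big||\hat s|^2-1\big|$.

## III. STRUCTURE OF CHIRP ECHOES

The *chirp* is $s_i=L^{-1/2}\chi(i^2/2L)$. On its support, the echo from cell $n$ is

$$\psi_n(i)=L^{-1/2}\,\chi(n^2/2L)\;\chi(i^2/2L)\;\chi(-ni/L).\tag{6}$$

After the common factor $\chi(i^2/2L)$ is removed, every echo is a tone whose frequency is tied to its arrival time. For fixed $\theta\in(0,1)$, the *head* $\boldsymbol\psi_n^\theta$ consists of the first $\lfloor\theta L\rfloor$ samples of $\boldsymbol\psi_n$.

We use van der Corput's estimate [13, Thm. 2.2]. If $f$ is a real quadratic with $|f''|=\lambda>0$, then over any $M$ consecutive integers

$$\Big|\sum_i\chi(f(i))\Big|=O\big(M\lambda^{1/2}+\lambda^{-1/2}\big).\tag{7}$$

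**Lemma 1:** The chirp has the following properties.

1. Its restriction to any interval has spectrum bounded by an absolute constant.
2. $\sum_{\tau\ne0}|\langle\boldsymbol\psi_0,\boldsymbol\psi_\tau\rangle|^2\to0$.
3. $\limsup\max_{\tau\neq0}|\langle\boldsymbol\psi_0^\theta,\boldsymbol\psi_\tau\rangle|<\theta$.

In particular, it is white and line-free.

***Proof***: Property 1 is (7) with $\lambda=1/L$.

For $0<|\tau|<L$, put $t=\min(|\tau|,L-|\tau|)$. By (6), a correlation at lag $\tau$ over $M$ consecutive samples has modulus

$$\frac{|\sin(\pi tM/L)|}{L\sin(\pi t/L)}.$$

For $M=L-|\tau|$ this is at most $\min(1,\pi t^2/L)/(2t)$. The squares sum to $O(L^{-1/2})$, which proves Property 2. That sum equals $\int(|\hat s|^2-1)^2$, so the chirp is white.

For Property 3 we have $M\le\theta L$. If $t\ge1/\theta$, the modulus is at most $\theta/2$. Otherwise $t$ is bounded, and $|\sin tz|\le t|\sin z|$ bounds the modulus by $\max_{0\le y\le\theta}\sin(\pi y)/\pi+o(1)$. This maximum is less than $\theta$. ■

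## IV. CLOSED-LOOP SEGMENT-SLIDING SCHEME

The scheme uses a $J$-channel demodulator with block length $W=RJ$. It attends to a set $\mathcal A$ of cells, divided into groups. *Listening* channels use predetermined chips, and $\mathbf P$ denotes the orthogonal projection onto their span. Up to $Q$ channels *track* groups that look promising. The feedback loop may have any delay that is $o(L)$.

**Algorithm 1. Listen, cue and track**

**Input:** listening chips, groups, a cue test, $Q$, filters $\mathbf f_n$, and a margin $\delta$

**Output:** the estimate $\hat{\boldsymbol\sigma}$

**Steps:**

1) When the leading part of a group's possible echoes has passed, apply the cue test to the listening samples.
2) If the test fires and a tracking channel is free, assign that channel to the group. Its chips follow the rest of the echo of the group's first cell.
3) When that echo ends, release the channel and compute $z_n=\langle\mathbf f_n,\mathbf r\rangle$ from the samples, for each $n$ in the group.
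4) Output $\hat\sigma_n=\sqrt E\,z_n/|z_n|$ if $|z_n|\ge(1-\delta)\sqrt E$. Output zero for all other cells.
5) Discard samples older than $2L$ and slide forward.

If $J=1$, tracking suspends listening, and cue tests with missing samples are skipped.

A cue need not be reliable enough to declare a target. It only has to keep the tracking channels from being overloaded. For the chirp, the groups are single cells, so the cue must reduce $L$ candidates per pulse width to fewer than $J$. This takes $g$ nats of evidence, whereas a declaration takes $h$.

A cheaper cue is possible if the beginning of the sweep is slowed down. Suppose $pL/J\to0$. Let the integer $k\to\infty$ so slowly that

$$k^2\le h,\qquad kpL/J\to0,\qquad \Delta:=\lfloor L/(k^3W)\rfloor\to\infty.\tag{8}$$

Put $\ell=\lfloor L/k\rfloor$ and $F=1/(k\Delta)$. The *piloted chirp* is

$$s_i=L^{-1/2}\begin{cases}\chi(Fi^2/2\ell),&0\le i<\ell,\\ \chi(i^2/2L),&\ell\le i<L.\end{cases}\tag{9}$$

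It is within $2k^{-1/2}$ of the chirp in norm. Hence it is white, and its ambiguity function differs from that of the chirp by $o(1)$ uniformly. The pilot is far too weak to detect a target reliably. It does, however, indicate the arrival time accurately enough to start stretch processing.

## V. EFFECTS OF NOISE FOLDING ON RECONSTRUCTION PERFORMANCE

### A. Limits of All Linear Front Ends

**Theorem 1:** Assume (4), with any $J\ge1$. If $x<1$, then $\mathcal E_{\rm cl}\to1$ for every pulse, and the same is true with all Nyquist samples available. For every white pulse:

1. $\liminf\mathcal E_{\rm op}\ge1-x/R$.
2. If $pL/J\to\infty$, then $\liminf\mathcal E_{\rm cl}\ge1-x/R$.
3. If the pulse is line-free and $\gamma>0$, then

$$\liminf\mathcal E_{\rm cl}\ge1-\frac{x}{R\min(1,\gamma)}.$$

***Proof***: See Appendix A.

Part 1 is noise folding in the present model. Part 3 is the main converse. A closed-loop receiver would like to aim at the cells with large likelihood ratios. While those ratios are well below $L/J$, such cells remain so numerous that their echoes point equally in all directions, whatever was measured before.

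### B. Exact Performance of the Chirp

Define

$$\Phi(x,\gamma)=\begin{cases}1,&x<1,\\[2pt] \max\Big\{0,\;1-\dfrac{x}{R\min(1,\gamma)}\Big\},&x>1,\end{cases}\tag{10}$$

with $\Phi(x,0)=0$ for $x>1$.

**Theorem 2:** Assume (4), $x\ne1$, and $J\to\infty$ at any rate. For the chirp,

$$\mathcal E_{\rm cl}\to\Phi(x,\gamma),\qquad \mathcal E_{\rm op}\to\Phi(x,1).$$

Both limits are approached by $J$-channel demodulators with sliding reconstruction.

***Proof***: See Appendix B.

Thus the chirp is optimal among white line-free pulses. Its closed-loop threshold is, to first order,

$$E^*=\max\{h,\;R\min(h,g)\}.\tag{11}$$

The Nyquist threshold is $h$, by Theorem 1 and Lemma 3 below with $\mathbf f_n=\boldsymbol\psi_n$. The unmodified chirp therefore suffers no first-order loss exactly when $R\gamma\le1$.

### C. Removal of the Loss

**Theorem 3:** Assume (4) and $pL/J\to0$, with any $J\ge1$. For the piloted chirp and every $x>1$, Algorithm 1 has relative error tending to zero.

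***Proof***: See Appendix C.

The pilot and the feedback are both needed. Take $J=1$ and $p=1/(L\ln L)$, so that $\gamma=1$. By Theorem 1, the chirp with feedback needs energy $Rh$, and so does the piloted chirp without feedback. The piloted chirp with feedback needs only $h$. Table I collects the thresholds.

TABLE I. FIRST-ORDER ENERGY NEEDED FOR VANISHING ERROR ($J\to\infty$)

| Receiver and pulse | $pL/J\to0$ | $pL/J\to\infty$ |
|---|---|---|
| Nyquist rate, chirp | $h$ | $h$ |
| Open loop, best white pulse | $Rh$ | $Rh$ |
| Closed loop, best white line-free pulse | $\max(h,Rg)$ | $Rh$ |
| Closed loop, best white pulse | $h$ | $Rh$ |

## VI. STORAGE REQUIREMENTS AND COMPUTATIONAL COMPLEXITY

The receivers keep the samples of the last two pulse widths and a list of at most $J$ tracks. Their storage is $O(L)$ numbers.

Each cue or decision statistic combines $O(L)$ samples, with coefficients given by explicit phases or geometric sums. Direct evaluation takes $O(L)$ operations per range cell. Each cell is decided at most $(1+o(1))L$ instants after its echo would begin. None of these costs depends on $N$.

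## VII. CONCLUSIONS AND DISCUSSIONS

Real-time reconstruction can improve the sensitivity of a sub-Nyquist radar as well as reduce its storage. The deciding quantity is the number $pL/J$ of overlapping echoes per analog state.

1) When it is large, the factor $R$ is unavoidable for every white pulse and every linear front end.
2) When it is small, the chirp pays the factor $R$ only on $\ln(L/J)$, and no white line-free pulse does better.
3) In the same regime, a vanishing pilot removes the remaining loss.

These are first-order asymptotic results for fixed $R$ and on-grid targets of equal strength. We do not determine the best white pulse when $pL/J$ tends to a positive constant, or the exact curve of the unmodified chirp for bounded $J$. The simulations in [1] have several overlapping echoes and one channel. The results suggest that such scenes need more channels before feedback becomes useful.

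## APPENDIX

### A. Proof of Theorem 1

**Reduction to blocks.** Fix an integer $w\ge4$ and divide time into blocks of length $W=wJ$. There are $M=(1+o(1))N/W$ blocks. Reveal the state to the receiver at the end of each block.

By (2), everything learned during a block is then equivalent to at most

$$d=\lfloor W/R\rfloor+2J$$

linear functionals of that block of $\mathbf r$, each chosen from earlier observations. Apply Gram–Schmidt, and add functionals if necessary. We may then assume that the receiver observes $\langle\mathbf v_j,\mathbf r\rangle$ for orthonormal vectors $\mathbf v_1,\dots,\mathbf v_{Md}$. Each is determined by earlier observations and private randomness, and $d$ of them lie in each block. Let $\boldsymbol\Pi_m$ be the projection onto those in block $m$.

**Inserting one target.** Draw a scene $\boldsymbol\sigma'$ as in (1) and an independent uniform phase $\phi$. Let $\mathbb P_0$ describe the receiver when the scene is $\boldsymbol\sigma'$. Let $\mathbb P_n$ describe it when

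$$\mathbf x_n=\sqrt E\,\chi(\phi)\boldsymbol\psi_n$$

is added to its input. Include $\boldsymbol\sigma'$, $\phi$ and the private randomness in the initial sigma-field, and subtract the contribution of $\boldsymbol\sigma'$ from each observation.

The resulting samples are independent $\mathcal{CN}(0,1)$ under $\mathbb P_0$. Under $\mathbb P_n$ they have conditional means $a_{n,j}=\langle\mathbf v_j,\mathbf x_n\rangle$.

To avoid overshoot, interpolate their partial sums by independent Brownian bridges. This gives a process $Z(t)$, $0\le t\le Md$. It is a standard complex Brownian motion under $\mathbb P_0$ and has drift $a_n(t)=a_{n,\lceil t\rceil}$ under $\mathbb P_n$. The likelihood ratio is

$$\Lambda_n(t)=\exp\Big(2\operatorname{Re}\int_0^t\bar a_n\,dZ-C_n(t)\Big),\qquad C_n(t)=\int_0^t|a_n|^2\le E.\tag{A.1}$$

Here $C_n(t)$ is the energy captured from cell $n$ by time $t$.

Conditioned on $\sigma_n'=0$, the laws $\mathbb P_0$ and $\mathbb P_n$ give the original experiment with $b_n=0$ and $b_n=1$, respectively. Write $\Lambda_n$ for the final likelihood ratio. Then

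$$\begin{aligned}\mathbb E|\hat\sigma_n-\sigma_n|^2&\ge\mathbb E_0\Big[1_{\{\sigma'_n=0\}}\big(|\hat\sigma_n|^2+p\Lambda_n|\hat\sigma_n-\sqrt E\chi(\phi)|^2\big)\Big]\\&\ge E\;\mathbb E_0\Big[1_{\{\sigma'_n=0\}}\frac{p\Lambda_n}{1+p\Lambda_n}\Big]\\&\ge pE\Big(\mathbb E_n\frac1{1+p\Lambda_n}-p\Big).\end{aligned}\tag{A.2}$$

The second line minimizes over the value of $\hat\sigma_n$.

Fix $\lambda\in(0,1)$. Let $H_n$ be the event that $\Lambda_n(t)$ reaches $e^{\lambda h}$. Let $\tau_n$ be the first time it does, or $Md$ if it never does. Outside $H_n$ we have $p\Lambda_n\le e^{-(1-\lambda)h}$. So (A.2) shows that the relative error is at least

$$1-\frac1N\sum_n\mathbb P_n(H_n)-o(1).\tag{A.3}$$

Under $\mathbb P_n$, the process $\ln\Lambda_n(t)-C_n(t)$ is a centered martingale. Its second moment at $\tau_n$ is at most $2E$.

If $x<1$, choose $\lambda>x$. Chebyshev's inequality gives $\mathbb P_n(H_n)\le2E/(\lambda h-E)^2\to0$. This proves the first assertion. It used no bound on $d$, so it also covers the Nyquist receiver.

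For general $x$, the same martingale bound gives

$$\lambda h\,\mathbb P_n(H_n)\le\mathbb E_nC_n(\tau_n)+\sqrt{2E}.$$

The relative error is therefore at least

$$1-\frac{\bar C}{\lambda h}-o(1),\qquad \bar C=\frac1N\sum_n\mathbb E_nC_n(\tau_n).\tag{A.4}$$

**Isotropy under feedback.** Let $\boldsymbol\psi_{n,m}$ be the restriction of $\boldsymbol\psi_n$ to block $m$. Put

$$\mathbf X_{n,m}=\boldsymbol\psi_{n,m}\boldsymbol\psi_{n,m}^H,\qquad \mathbf S_m=\sum_n\mathbf X_{n,m}.$$

At most $2L$ of the terms are nonzero, and each has trace at most $W/L$. Also $0\preceq\mathbf S_m\preceq\mathbf T_W\preceq B\mathbf I$ and $\operatorname{tr}\mathbf T_W=W$. Hence $\|\mathbf S_m\|_F^2\le BW$.

**Lemma 2:** Suppose that the pulse is line-free and $\lambda<\gamma$. Put $Y_n=\Lambda_n(\tau_n)$. Uniformly over blocks and closed-loop receivers,

$$V:=\mathbb E_0\Big\|\sum_n(Y_n-1)\mathbf X_{n,m}\Big\|_F^2=o(W).$$

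***Proof***: We have $\mathbb E_0Y_n=1$ and $0\le Y_n\le e^{\lambda h}$. Put

$$K_{nn'}=|\langle\boldsymbol\psi_{n,m},\boldsymbol\psi_{n',m}\rangle|^2\le(W/L)^2,\qquad \rho_{nn'}=\int_0^{\min(\tau_n,\tau_{n'})}\bar a_na_{n'}\,dt .$$

The variable $Y_nY_{n'}e^{-2\operatorname{Re}\rho_{nn'}}$ is the exponential martingale (A.1) for the sum of the two stopped drifts. These drifts are bounded, so its mean is one. Since $1-e^{-t}\le\min(1,|t|)$,

$$V=\sum_{n,n'}K_{nn'}\big(\mathbb E_0Y_nY_{n'}-1\big)\le\mathbb E_0\sum_{n,n'}K_{nn'}Y_nY_{n'}\min(1,2|\rho_{nn'}|).\tag{A.5}$$

Set $\eta=1/(Bh)$. All terms in the last sum are nonnegative, so the pairs with $|\rho_{nn'}|\le\eta$ contribute at most

$$2\eta\,\mathbb E_0\Big\|\sum_nY_n\mathbf X_{n,m}\Big\|_F^2=2\eta\big(\|\mathbf S_m\|_F^2+V\big)\le2\eta(BW+V).\tag{A.6}$$

The receiver can influence which pairs have $|\rho_{nn'}|>\eta$, but their number is bounded on every sample path. Fix $n$. Let $t_j$ be the length of $[j-1,j]\cap[0,\tau_n]$, and put

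$$\mathbf u_n=\sum_jt_ja_{n,j}\mathbf v_j.$$

Then $\|\mathbf u_n\|^2\le E$. Whenever $\tau_{n'}\ge\tau_n$, we have $\rho_{nn'}=\langle\mathbf u_n,\mathbf x_{n'}\rangle$. By (5), at most $BE^2/\eta^2$ such indices $n'$ have $|\rho_{nn'}|>\eta$.

By symmetry, restricting to $\tau_{n'}\ge\tau_n$ loses at most a factor of two. Bound $Y_{n'}$ by $e^{\lambda h}$, and sum $\mathbb E_0Y_n=1$ over the at most $2L$ relevant cells. The remaining pairs contribute at most

$$2\cdot\frac{W^2}{L^2}\cdot\frac{BE^2}{\eta^2}\cdot e^{\lambda h}\cdot2L=4wW\,B^3h^2E^2e^{\lambda h-g}.\tag{A.7}$$

This is $o(W)$, because $\lambda<\gamma$ and $B^3h^2E^2=e^{o(h)}$. Combining (A.5)–(A.7) gives $(1-2\eta)V\le2W/h+o(W)$. ■

**Proof of Parts 1–3.** In each case we show that

$$\bar C\le\frac EN\sum_m\mathbb E\operatorname{tr}\big(\boldsymbol\Pi_m(\mathbf S_m+\mathbf D_m)\big)+pE,\qquad\mathbb E\|\mathbf D_m\|_F^2=o(W),\tag{A.8}$$

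under a suitable law.

In Part 1, the projections do not depend on the input. Take $\mathbf D_m=0$.

In Part 2, bound $C_n(\tau_n)$ by its final value $E\sum_m\operatorname{tr}(\boldsymbol\Pi_m\mathbf X_{n,m})$. Conditioning on $\sigma_n'=0$ costs at most $pE$ and gives the original experiment with $b_n=1$. So (A.8) holds under the original law with

$$\mathbf D_m=\sum_n(b_n/p-1)\mathbf X_{n,m}.$$

Indeed, independence gives $\mathbb E\|\mathbf D_m\|_F^2\le2W^2/(pL)=o(W)$.

In Part 3, take $\lambda<\min(1,\gamma)$. A change of measure at $\tau_n$ gives

$$\mathbb E_nC_n(\tau_n)=\mathbb E_0[Y_nC_n(\tau_n)]\le E\sum_m\mathbb E_0\big[Y_n\operatorname{tr}(\boldsymbol\Pi_m\mathbf X_{n,m})\big].$$

So (A.8) holds under $\mathbb P_0$ with $\mathbf D_m=\sum_n(Y_n-1)\mathbf X_{n,m}$, by Lemma 2.

Finally, every projection of rank $d$, however chosen, satisfies

$$\operatorname{tr}\big(\boldsymbol\Pi_m(\mathbf S_m+\mathbf D_m)\big)\le d+\|\mathbf T_W-\mathbf I\|_*+\sqrt d\,\|\mathbf D_m\|_F.$$

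Whiteness and (A.8) now give $\bar C\le E(1/R+2/w+o(1))$. Substitute this in (A.4) and let $w\to\infty$. Then let $\lambda\uparrow1$ in Parts 1 and 2, and $\lambda\uparrow\min(1,\gamma)$ in Part 3. ■

### B. Proof of Theorem 2

We first analyze the final threshold. The statistics in the next lemma are defined whether or not the receiver computes them.

**Lemma 3:** Let $\mathbf f_n$, $n\in\mathcal A$, be deterministic, and put $G_{nn'}=\langle\mathbf f_n,\boldsymbol\psi_{n'}\rangle$. Suppose that, uniformly in $n$,

$$\|\mathbf f_n\|^2\le\kappa+o(1),\quad G_{nn}\to1,\quad\max_{n'\ne n}|G_{nn'}|\le1-c,\quad\sum_{n'}|G_{nn'}|^2=O(h^2),$$

for constants $\kappa<x$ and $c>0$. Then, for a small fixed $\delta>0$, the statistic $z_n=\langle\mathbf f_n,\mathbf r\rangle$ satisfies the following uniformly in $n$.

1. Given $b_n=1$, $(z_n-\sigma_n)/\sqrt E\to0$ in probability.
2. Given $b_n=0$, $\mathbb P\big(|z_n|\ge(1-\delta)\sqrt E\big)=o(p)$.

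***Proof***: Given $b_n=1$, the second moment of $z_n-\sigma_n$ is $o(E)+O(pEh^2)+O(1)=o(E)$. This proves Part 1.

Choose $\delta<c/3$ with $(1-2\delta)^2x>\kappa$. Call $n'\ne n$ *large* if $|G_{nn'}|>\delta/4$. There are $O(h^2)$ large cells, so two or more are occupied with probability $O(p^2h^4)$.

Bennett's inequality [14, Thm. 2.9] implies the following. A sum of independent centered real variables, bounded by $a$ and with total variance $v$, exceeds $t$ with probability at most $(ev/at)^{t/a}$. Apply this to both signs of the real and imaginary parts of the remaining cells' contribution, divided by $\sqrt E$. Take $a=\delta/4$, $t=\delta/2$ and $v=O(ph^2)$. That contribution exceeds $\delta\sqrt E$ in modulus with probability $O(p^2h^4)$.

Exclude these two events. If no large cell is occupied, a false alarm needs noise of modulus at least $(1-2\delta)\sqrt E$. This has probability at most

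$$\exp\big(-(1-2\delta)^2E/(\kappa+o(1))\big)=o(p).$$

One large cell is occupied with probability $O(ph^2)$. A false alarm then needs independent noise of modulus at least $\delta\sqrt E$, which has probability $e^{-\Omega(h)}$. The product is $o(p)$. ■

Call a cell *served* if the receiver computes $z_n$. The receiver declares only a subset of the cells whose statistics pass the threshold, and every coordinate error is at most $2\sqrt E$. Lemma 3 therefore bounds the relative error by

$$\frac1N\sum_n\mathbb P(n\text{ is not served}\mid b_n=1)+o(1).\tag{B.1}$$

Define the *ideal* cue tests as those that would be computed if listening were never suspended. Every track comes from an ideal cue. Consequently:

(S) A group whose ideal cue fires is served if fewer than $Q$ other groups within distance $2L$ have ideal cues that fire.

**Proof of Theorem 2:** The lower bounds follow from Theorem 1 and Lemma 1. For $x<1$, the estimate zero is optimal in the limit.

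Let $x>1$. Put $\gamma_1=\min(1,\gamma)$ in closed loop and $\gamma_1=1$ in open loop. Fix $\alpha\in(0,1)$ with $\alpha R\gamma_1<x$. It suffices to obtain error at most $1-\alpha+o(1)$. We can choose $\theta\in(0,1)$ such that

$$\theta x>\gamma_1,\qquad\alpha\theta<1/R.\tag{B.2}$$

*Listening.* Fix an integer $k_0$ with $\alpha\theta+3/k_0<1/R$. Let $\mathcal A$ consist of the cells for which the fractional part of $k_0n/L$ is less than $\alpha$. Then $|\mathcal A|/N\to\alpha$.

Consider the cells of $\mathcal A$ whose heads meet a given block. Since $W=o(L)$, their frequencies $n/L$ lie in at most $\theta k_0+3$ arcs of length $\alpha/k_0$, modulo one. In that block use the chips

$$\chi(i^2/2L-ji/W)$$

for every frequency $j/W$ within $W^{-1/2}$ of these arcs. Their number is at most $W(\alpha\theta+3/k_0+o(1))$. This leaves $Q=\Omega(J)$ channels for tracking.

By (6), a head has coefficient at most $1/(2t\sqrt{WL})$ on a normalized chip vector at frequency distance $t$. Summing the squares over the omitted frequencies gives $O(\sqrt W/L)$ per block. A head meets $O(L/W)$ blocks. Hence, for $n\in\mathcal A$,

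$$\|\mathbf P\boldsymbol\psi_n^\theta-\boldsymbol\psi_n^\theta\|^2=O(W^{-1/2})\to0.\tag{B.3}$$

*Case $\gamma_1=1$.* No cues or tracks are needed. Serve every $n\in\mathcal A$ from the listening samples, with $\mathbf f_n=\mathbf P\boldsymbol\psi_n^\theta/\theta$. By (5), (B.3) and Lemma 1, Lemma 3 applies with $\kappa=1/\theta<x$. Then (B.1) gives the claim with an open-loop receiver.

*Case $\gamma_1=\gamma<1$.* Use single cells as groups. Choose $\epsilon\in(0,1/3)$ with $(1-3\epsilon)^2\theta x>\gamma$. Cue $n$ when

$$|\langle\mathbf P\boldsymbol\psi_n^\theta,\mathbf r\rangle|\ge(1-\epsilon)\theta\sqrt E.$$

Let $\mathbf f_n$ be $\mathbf P\boldsymbol\psi_n^\theta$ plus the restriction of $\boldsymbol\psi_n$ to the blocks in which it would be tracked. Only $o(L)$ instants are lost between head and track, so $\|\mathbf f_n-\boldsymbol\psi_n\|\to0$. Lemma 3 applies with $\kappa=1$.

Condition on a target at $n_*\in\mathcal A$. The other targets contribute variance $O(pE)$ to any cue statistic, by (5), and the noise contributes variance $\theta+o(1)$. So the cue of $n_*$ fires with probability tending to one.

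If another cell $n$ is cued, at least one of the following occurs.

- $|\langle\mathbf P\boldsymbol\psi_n^\theta,\boldsymbol\psi_{n_*}\rangle|\ge\epsilon\theta$. By (B.3), this forces $|\langle\boldsymbol\psi_0^\theta,\boldsymbol\psi_{n_*-n}\rangle|\ge\epsilon\theta/2$. By (5), it holds for only $O(1)$ cells.
- The targets other than $n_*$ contribute at least $\epsilon\theta\sqrt E$ in modulus. This has probability $O(p)$.
- The noise contributes at least $(1-3\epsilon)\theta\sqrt E$ in modulus. This has probability $o(e^{-g})$.

The expected number of other cues within $2L$ is thus $O(1)+O(pL)+o(J)$. This is $o(J)$, since $J\to\infty$ and $pL/J=e^{g-h}\to0$. By Markov's inequality and (S), the cell $n_*$ is served with probability tending to one. Equation (B.1) completes the proof. ■

### C. Proof of Theorem 3

We use the parameters (8) and attend to all cells. The groups are consecutive intervals of $k^2\Delta$ cells. The multiples of $\Delta$ are called *grid points*.

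**Tracking.** Let a group begin at $n_0$. Its track covers the set $\mathcal T$ of whole blocks between $n_0+k^2\Delta+\ell+W$, plus the loop delay, and $n_0+L$. For $n$ in the group, put

$$f_n(i)=1_{\mathcal T}(i)\,\psi_n(i)\,\chi\big((n-n_0)(i\bmod W)/L\big).\tag{C.1}$$

On $\mathcal T$, both $\boldsymbol\psi_n$ and $\boldsymbol\psi_{n_0}$ are in their chirp parts. By (6), $\mathbf f_n$ is a constant multiple of $\boldsymbol\psi_{n_0}$ on each block. One channel therefore supplies $z_n$ for the entire group.

We have $(n-n_0)W/L\le1/k$ and $|\mathcal T|/L\to1$. Hence $\|\mathbf f_n-\boldsymbol\psi_n\|\to0$. The pulse is within $o(1)$ of the chirp, so Lemma 1 gives $G_{nn}\to1$ and $\max_{n'\ne n}|G_{nn'}|\to0$.

The last factor in (C.1) has period $W$. Its Fourier coefficients are geometric sums whose moduli add to $O(\ln W)$. Property 1 of Lemma 1 then gives $\sup|\hat f_n|=O(\ln W)=O(h)$. The first inequality in (5) yields $\sum_{n'}|G_{nn'}|^2=O(h^2)$. Lemma 3 applies with $\kappa=1$.

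By (B.1), it remains to show that almost every target is served.

**Listening.** Split each block into $\lceil J/2\rceil$ intervals of length at most $2R$, and let one listening channel sum each interval. Then $\mathbf P$ averages over these intervals. Take $Q=\max(1,\lfloor J/2\rfloor)\ge J/3$.

Let $\mathbf q_\nu$ be the first $\ell$ samples of $\boldsymbol\psi_\nu$, normalized to unit norm. Put $A=\sqrt{E\ell/L}$. Cue a group if one of its grid points $\nu$ satisfies

$$|\langle\mathbf P\mathbf q_\nu,\mathbf r\rangle|\ge A/2.$$

The phase of the pilot advances by at most $F$ cycles per sample. Hence

$$\|\mathbf P\mathbf q_\nu-\mathbf q_\nu\|=O(F+\ell^{-1/2})=O(1/k).$$

Also $F/\ell\le1/(2L)$ eventually. By (7), the correlation of $\mathbf q_\nu$ with the chirp part of any echo is $O(\ell^{-1/2})=O(1/k)$. Since $\ell/L\sim1/k$, uniformly in $\nu$ and $n$,

$$\sqrt E\,\langle\mathbf P\mathbf q_\nu,\boldsymbol\psi_n\rangle=A\big(\langle\mathbf q_\nu,\mathbf q_n\rangle+o(1)\big).\tag{C.2}$$

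If $|\nu-n|\le\Delta$, then $\langle\mathbf q_\nu,\mathbf q_n\rangle\to1$, because $F\Delta\to0$ and $\Delta/\ell\to0$. For all $\nu\ne n$, a geometric sum gives

$$|\langle\mathbf q_\nu,\mathbf q_n\rangle|\le\frac1{2F|\nu-n|}.\tag{C.3}$$

**Counting the cues.** Condition on a target at a cell $n$ at distance at least $3/F=3k\Delta$ from both ends of its group. This excludes a fraction $O(1/k)$ of the cells.

Call a grid point *disturbed* if the other targets and the noise together contribute at least $A/4$ in modulus to its statistic. By (C.2), the group of $n$ is cued unless the grid point $\Delta\lfloor n/\Delta\rfloor$ is disturbed. By (C.3), the target contributes at most $(1/6+o(1))A$ at the grid points of any other group. Another group can therefore be cued only if it contains a disturbed point.

Estimate (7) gives $\sup|\hat q_\nu|^2=O(1/F)$. The piloted chirp thus has

$$B=O\big(1+\ell/(LF)\big)=O(\Delta).$$

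By (5), the other targets contribute variance at most $pEB$ to a cue statistic. A given grid point is disturbed with probability at most

$$\frac{64\,pEB}{A^2}+e^{-A^2/64}=O(kp\Delta)+e^{-\Omega(k)}=o(1),$$

where we used $E\ge h\ge k^2$.

There are $O(L/\Delta)=O(k^3J)$ grid points within $3L$ of $n$. By (8), the expected number of disturbed ones is

$$O(kpL)+O\big(Jk^3e^{-\Omega(k)}\big)=o(J).$$

Markov's inequality shows that fewer than $Q$ other nearby groups have ideal cues that fire, with probability tending to one. By (S), the target is then served. This includes the case $J=Q=1$. Equation (B.1) now shows that the relative error tends to zero. ■
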